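# Integral Action without an Observer: The Minimal Order of Semi-Global Regulators for Square Multivariable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states an output feedback needs to regulate a nonlinear system to a set point, semi-globally and robustly to $C^1$-small model errors. The system is smooth, strongly differentially observable for each constant input, stabilizable by a smooth state feedback with local exponential convergence, and non-resonant at the origin. If it has $m\ge2$ inputs and as many regulated outputs, the minimal order equals the minimal order $q_{\rm lin}$ for its linearization. If moreover the linearization is stabilizable by static output feedback, the $m$ integrator states suffice, whatever the dimension of the system. With fewer regulated outputs, or with one input, $\max\{q_{\rm lin},m,2\}$ states suffice. These are existence results: the controllers are smooth and time-invariant, but highly oscillatory away from the set point.

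**Index Terms.** Robust regulation, integral action, output feedback, semi-global stabilization, controller order, averaging.

## I. Introduction

An output feedback regulator has two reasons to be dynamic. It needs integrators to remove offsets, and it needs memory to make up for the states that are not measured. This paper asks how much memory is needed when the system is nonlinear and the domain of attraction must be large.

For a linear system
$$\dot x=Ax+Bu,\qquad y=(y_r,y_e)=Cx,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and regulated output $y_r\in\mathbb R^r$, the picture is classical. A robust regulator must contain $r$ integrators of $y_r$ [2]. An observer always completes the design when a solution exists, but it is often superfluous. If a static output feedback stabilizes the system and there is no zero at the origin, the integrators suffice [3]. Static stabilization is possible for generic systems with $mp>n$ [4].

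Astolfi and Praly [1] set out to recover the linear theory for multi-input multi-output nonlinear systems, without normal forms or minimum-phase assumptions. They combine integrators, forwarding and a tunable observer. Their regulator has order $n+r$, is semi-global, and tolerates unstructured $C^1$-small model errors.

As in other forms of the separation principle [5], [6], that order grows with the system even when the linearization needs no observer. Estimators of large dimension also appear in designs that weaken observability by sampling [7], [8], and in recent contracting observers [9]. Regulators of low order are known in restricted situations:

- For minimum-phase systems, the order is governed by the relative degree [10], [11].
- Integrators alone suffice for systems that are exponentially stable under each constant input and have a monotone or contracting steady-state map [12], [13].
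- Natarajan and Weiss [14] construct regulators of minimal order for the local problem.

Here we keep the generality of [1] as regards relative degree, zero dynamics and open-loop behavior. We assume state feedback stabilizability and strong differential observability for constant inputs. Consider any smooth controller that stabilizes the origin locally exponentially, has at least two states, and whose states act on the input with rank $m$. We prove that it can be made semi-global by changing it away from the origin, with no added state.

It follows that, for $r=m\ge2$, the nonlinear regulation problem has exactly the minimal order of its linearization. To our knowledge no previous result for this class of systems gives an order determined by the linearization. Unlike the output feedbacks of [15] and [16], our controller uses neither explicit time dependence nor discrete logic.

The proof starts from a dynamic state feedback and removes the unmeasured state from its equations. All equations but one are replaced by oscillating functions of the last controller state. Another controller state then serves as a clock, against which the last equation demodulates the output and its derivatives.

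The main difficulty is that this clock must stop somewhere, and solutions may slide along the set where it does. We make this set so irregular that a solution can spend positive time in it only while the input and the output are at rest. The system is then at an equilibrium, which the measurements determine.

Several ingredients are borrowed. Joining two state feedbacks along a path of quadratic Lyapunov functions appears in [17]. Loops with a prescribed mean come from convex integration [18]. Lie bracket averaging goes back to [19], and the use of a measured signal as a phase to extremum seeking [20]. Combining brackets with polynomial approximation is standard in ensemble control [21].

Section II gives the assumptions and results. Section III constructs the state feedback, and Section IV turns it into an output feedback. Section V proves the propositions, and Section VI gives an example.

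### Notations

Smooth means $C^\infty$. The controller state is $\eta\in\mathbb R^q$. We write $w=(x,\eta)$ for the closed-loop state and $\sigma=(\eta,y)$ for the data available to the controller. A function of $\sigma$ is also read as a function of $w$ through $y=h(x)$. We use repeatedly that a Lipschitz function of time has zero derivative almost everywhere (a.e.) on its zero set. Weak limits are weak-$*$ limits in $L^\infty$, taken along subsequences.

## II. Robust Regulation with Minimal Order

### A. Problem Statement and Assumptions

The model is
$$\dot x=f(x,u),\qquad y=h(x)=(h_r(x),h_e(x)). \tag{1}$$
Here $x$ lies in an open neighborhood $\mathcal S$ of the origin of $\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $h_r$ has $r$ components, with $1\le r\le m$. The functions $f$ and $h$ are smooth and vanish at the origin. Let $A,B,C,C_r$ be the matrices of the linearization there.

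An *output feedback of order $q$* is a system
$$\dot\eta=F(\eta,y),\qquad u=\psi(\eta,y), \tag{2}$$
with $F$ and $\psi$ smooth on $\mathbb R^{q+p}$ and zero at the origin.

Let $\mathcal C\subset\mathcal S\times\mathbb R^q$ be compact. Following [1, Proposition 3], we call (2) a *robust regulator on $\mathcal C$* if:

1. the Jacobian of (1), (2) at the origin is Hurwitz;
2. for each process $\dot x=\tilde f(x,u)$, $y=\tilde h(x)$ that is sufficiently $C^1$-close to (1) on a suitable compact set, the closed loop has an exponentially stable equilibrium that attracts $\mathcal C$ and at which $y_r=0$.

Let $q_*$ be the least $q$ such that a robust regulator of order $q$ exists on every compact subset of $\mathcal S\times\mathbb R^q$. Thus no special initialization of the controller is allowed.

A *linear regulator* is a controller
$$\dot\eta=A_c\eta+B_cy,\qquad u=C_c\eta+D_cy \tag{3}$$
such that $A_c\eta+B_cy=0$ implies $y_r=0$, and such that
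$$\mathcal A=\begin{pmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{pmatrix} \tag{4}$$
is Hurwitz. Let $q_{\rm lin}$ be the least order of a linear regulator.

Write $L_u$ for the Lie derivative along $f(\cdot,u)$, with $u$ fixed, and set
$$\Phi_k(x,u)=(h(x),L_uh(x),\dots,L_u^kh(x)).$$

**Assumption 1.** For each compact subset of $\mathcal S\times\mathbb R^m$ there is an integer $k$ such that, on this subset, the map $(x,u)\mapsto(\Phi_k(x,u),u)$ is injective and has an injective differential.

**Assumption 2.** There is a smooth $\beta:\mathcal S\to\mathbb R^m$, with $\beta(0)=0$, such that $\dot x=f(x,\beta(x))$ has a Hurwitz Jacobian at the origin, and all its solutions stay in $\mathcal S$ and tend to the origin.

**Assumption 3.** The matrix $\begin{pmatrix}A&B\\ C_r&0\end{pmatrix}$ has rank $n+r$.

Assumptions 2 and 3 are those of [1], with a smooth feedback. Assumption 1 takes the place of the tunable observer postulated there. It concerns constant inputs only, and it follows from complete uniform observability in the sense of [5].

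The model need not be affine in $u$. So a constraint $u\in\mathcal U$, with $\mathcal U$ an open neighborhood of $0$ diffeomorphic to $\mathbb R^m$, is absorbed by a change of input. If observability holds only in part of the state space, $\mathcal S$ can be an invariant sublevel set inside that part, as in [1].

### B. Main Results

The first result says that a dynamic controller with at least two states can do without the unmeasured state, provided it already does so near the origin.

**Proposition 1.** Suppose Assumption 1 holds and $q\ge2$. Let
$$\dot\eta=V^*(x,\eta),\qquad u=\psi^*(\eta,y) \tag{5}$$
be a smooth controller, zero at the origin, that makes the origin asymptotically stable for (1). Suppose $V^*(x,\eta)=F_0(\eta,h(x))$ near the origin, for a smooth $F_0$.

Then, for each compact subset $\mathcal C$ of the domain of attraction and each $\delta>0$, there is an output feedback (2) of order $q$ such that:

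1. $(F,\psi)=(F_0,\psi^*)$ near $\sigma=0$;
2. each solution of (1), (2) starting in $\mathcal C$ tends to the origin, and stays for all $t\ge0$ within $\delta$ of the solution of (1), (5) with the same initial condition.

*Proof.* See Section V-A.

The second result extends a local design to a semi-global one.

**Proposition 2.** Suppose Assumptions 1 and 2 hold. Let $(F_0,\psi_0)$ be an output feedback of order $q\ge2$ whose closed loop with (1) has a Hurwitz Jacobian at the origin, and such that $\frac{\partial\psi_0}{\partial\eta}(0,0)$ has rank $m$.

Then, for each compact $\mathcal C\subset\mathcal S\times\mathbb R^q$, there is an output feedback of order $q$ that equals $(F_0,\psi_0)$ near the origin and whose domain of attraction contains $\mathcal C$.

*Proof.* See Section V-A.

**Proposition 3.** Under Assumptions 1, 2 and 3,
$$r\le q_{\rm lin}\le q_*\le\max\{q_{\rm lin},m,2\},\qquad q_{\rm lin}\le r+n-\operatorname{rank}C.$$
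If $r=m\ge2$, then:

1. $q_*=q_{\rm lin}$;
2. for every linear regulator and every compact $\mathcal C$, there is a robust regulator on $\mathcal C$, of the same order, that coincides with it near the origin;
3. $q_*=r$ whenever $A+BDC$ is Hurwitz for some matrix $D$.

*Proof.* See Section V-B.

In the last case the regulator is, near the set point, an ordinary proportional-integral controller. During large transients its $r$ states also do the work of the observer. The proof shows as well that Assumption 3 is necessary for $q_*$ to be finite.

## III. State Feedback Design

We first extend the local controller, allowing the equation for $\eta$ to use $x$.

**Lemma 1.** Under the hypotheses of Proposition 2, there is a smooth controller (5) whose domain of attraction contains $\mathcal C$, with $V^*=F_0$ near $w=0$ and $\psi^*=\psi_0$ near $\sigma=0$.

*Proof.* Let $C_c\eta+D_cy$ be the linear part of $\psi_0$, and complete $C_c$ by rows $E$ into an invertible matrix. Define $\psi^*$ by cutting off the higher-order part of $\psi_0$ outside a small ball. If the ball is small enough, $\psi^*$ is globally $C^1$-close to its linear part. Then $\eta\mapsto(\psi^*(\eta,y),E\eta)$ is a diffeomorphism of $\mathbb R^q$ for each $y$. So $x$ and
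$$e=\big(\psi^*(\eta,h(x))-\beta(x),\ E\eta\big)$$
are global coordinates on $\mathcal S\times\mathbb R^q$. Define $V^1(w)$ by requiring $\dot e=-\lambda e$, with $\lambda>0$. The resulting Jacobian at the origin is Hurwitz.

By local exponential stability, there is a ball such that $x(t)\to0$ whenever $x$ starts in this ball and $e(t)$ is small and tends to zero. The solutions of $\dot x=f(x,\beta(x))$ issued from the projection of $\mathcal C$ are all inside this ball at some time $T$. As $\lambda\to\infty$, $e$ stays bounded and tends to zero in $L^1$, so $x$ converges to those solutions uniformly on $[0,T]$. Hence $\mathcal C$ is attracted for a large $\lambda$, which we fix.

It remains to join $V^1$ to $V^0(w)=F_0(\sigma)$. Regard $V=\dot\eta$ as the input, and write the linearization as $\dot w=\mathbf Aw+\mathbf BV$. The Jacobians $K_0,K_1$ of $V^0,V^1$ at the origin both stabilize it. Choose $Q_i>0$ such that $(\mathbf A+\mathbf BK_i)Q_i$ has negative definite symmetric part. For $s\in[0,1]$ put
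$$Q_s=(1-s)Q_0+sQ_1,\qquad K_s=\big[(1-s)K_0Q_0+sK_1Q_1\big]Q_s^{-1},$$
$$V^s(w)=K_sw+(1-s)\big(V^0(w)-K_0w\big)+s\big(V^1(w)-K_1w\big).$$
By convexity, $(\mathbf A+\mathbf BK_s)Q_s$ has negative definite symmetric part. So there are $c,\rho_0>0$ such that, for frozen $s$ and $|w|\le\rho_0$, the derivative of $w^\top Q_s^{-1}w$ under $V^s$ is at most $-c|w|^2$.

Take $\rho_1\in(0,\rho_0)$ and a smooth $\tau:\mathbb R\to[0,1]$ that vanishes near $-\infty$ and equals $1$ on $[\log\rho_1,\infty)$. Set $s(w)=\tau(\log|w|)$ and $V^*(w)=V^{s(w)}(w)$. For $0<|w|\le\rho_0$ the ratio $|\dot w|/|w|$ is bounded, so $\dot s=O(\sup|\tau'|)$.

If $\sup|\tau'|$ is small, the derivative of $w^\top Q_{s(w)}^{-1}w$ is therefore at most $-c|w|^2/2$ on $|w|\le\rho_0$. If also $\rho_1/\rho_0$ is small, the ball $|w|\le\rho_1$ is attracted to the origin. Solutions from $\mathcal C$ reach this ball because $V^*=V^1$ outside it. ∎

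## IV. Output Feedback Design

Throughout this section the hypotheses of Proposition 1 are in force. We modify (5) in several steps until it no longer uses $x$.

### A. Approximation of closed loops

Let $X^*$ be the vector field of (1), (5). Its solutions from $\mathcal C$ are the *reference solutions*. Let $\mathcal D$ be the closed $\delta$-neighborhood of the set they sweep. It is a compact neighborhood of the origin and, after reducing $\delta$, it lies in $\mathcal S\times\mathbb R^q$. From now on, functions of $w$ need only be defined near $\mathcal D$. Functions of $\sigma$, including $F_0$, are defined on all of $\mathbb R^{q+p}$.

A continuous vector field $X$ is *acceptable* if it equals $X^*$ near the origin and there is $\delta'<\delta$ such that every solution from $\mathcal C$ tends to zero and stays within $\delta'$ of the corresponding reference solution.

A sequence $X_j$ *follows $X$ within $\varepsilon$* if the following holds. Every sequence of solutions of the $X_j$, with $j\to\infty$, lying in $\mathcal D$ and of bounded duration, has a subsequence that converges uniformly to a Lipschitz curve satisfying
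$$|\dot w-X(w)|\le\varepsilon\quad\text{a.e.} \tag{6}$$
When the $X_j$ are uniformly bounded on $\mathcal D$, such subsequences exist and only (6) needs checking.

**Lemma 2.** Let $X$ be acceptable and let $\mathcal N$ be a neighborhood of the origin. There is $\varepsilon>0$ such that, if continuous fields $X_j$ equal $X^*$ on $\mathcal N$ and follow $X$ within $\varepsilon$, then $X_j$ is acceptable for large $j$.

*Proof.* Choose an open neighborhood $\mathcal N_0\subset\mathcal N$ of the origin, of diameter less than $\delta/2$, on which $X=X^*$, and which is forward invariant and attracted to the origin under $X^*$. The solutions of $X$ and $X^*$ from $\mathcal C$ form a compact family for locally uniform convergence. So they are all in $\mathcal N_0$ at some common time $T$.

Fix $\delta''\in(\delta',\delta)$. Consider curves in $\mathcal D$ that start in $\mathcal C$ and satisfy (6) on $[0,t]$, with $t\le T$. By the Arzelà–Ascoli theorem, their limits as $\varepsilon\to0$ are solutions of $X$. So, for small $\varepsilon$, they are at distance less than $\delta''$ from the reference solution, and they end in $\mathcal N_0$ if $t=T$.

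Both conditions are open, so they also hold for the solutions of $X_j$ when $j$ is large. These solutions therefore cannot reach the boundary of $\mathcal D$ before time $T$. After $T$ they lie in $\mathcal N_0$, as do the reference solutions. ∎

A smooth controller $\dot\eta=V(w)$, $u=\psi(\sigma)$ is called *good* if its closed-loop field is acceptable and $(V,\psi)=(F_0,\psi^*)$ whenever $\sigma$ lies in some fixed ball about zero, whatever $x$ is. Proposition 1 asks for a good controller in which $V$ depends on $\sigma$ only.

### B. Thin sets and steady states

A Borel subset of a Euclidean space is *thin* if every Lipschitz curve has zero velocity at almost every time that it spends in the set. A point is thin. The next lemma lets us make zero sets thin by a small perturbation.

**Lemma 3.** For each $d$ there is a continuous $\gamma:\mathbb R^d\to[-1,1]$ such that, for all Lipschitz functions $\omega(t)\in\mathbb R^d$ and $b(t)\in\mathbb R$,
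$$\dot\omega=0\quad\text{a.e. on }\ \mathcal T=\{t:\gamma(\omega(t))=b(t)\}.$$

*Proof.* Let $\alpha_j=1/(2\,j!)$, $\lambda_j=(j!)^3$, and let $l(j)$ run cyclically through $1,\dots,d$. Set
$$\gamma(\omega)=\sum_{j\ge1}\alpha_j\cos(\lambda_j\omega_{l(j)}).$$
Suppose $t_0\in\mathcal T$ is a density point of $\mathcal T$ at which $\dot\omega_l(t_0)=c\ne0$. Let $j\to\infty$ with $l(j)=l$, and consider the interval $I_j$ given by $|t-t_0|\le2\pi/(|c|\lambda_j)$.

On $I_j$, the terms of index $i<j$ vary by $O(\sum_{i<j}\alpha_i\lambda_i/\lambda_j)=o(\alpha_j)$. Those of index $i>j$ vary by $O(\alpha_{j+1})=o(\alpha_j)$. The function $b$ varies by $O(1/\lambda_j)=o(\alpha_j)$. So the oscillation of $\cos(\lambda_j\omega_l)$ on $\mathcal T\cap I_j$ tends to $0$.

But $\lambda_j\omega_l(t)=\lambda_j\omega_l(t_0)+c\lambda_j(t-t_0)+o(1)$ on $I_j$, and the relative measure of $\mathcal T$ in $I_j$ tends to $1$. So this oscillation tends to $2$, a contradiction. ∎

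We write $\gamma$ for this function in every dimension. Call $w\in\mathcal D$ *steady* if $f(x,\psi^*(\sigma))=0$.

**Lemma 4.**

1. There is a smooth $\pi:\mathbb R^{q+p}\to\mathbb R^n$ such that $x=\pi(\sigma)$ at every steady point.
2. Let $w(t)$ be a Lipschitz curve in $\mathcal D$ with $\dot x=f(x,\psi^*(\sigma))$, and let $\mathcal Z\subset\mathbb R^{q+p}$ be thin. Then $w(t)$ is steady for almost every $t$ such that $\sigma(t)\in\mathcal Z$.

*Proof.* Apply Assumption 1 to the compact set of pairs $(x,\psi^*(\sigma))$ with $w\in\mathcal D$. The map $(\Phi_k,u)$ embeds a neighborhood of this set. So there is a globally defined smooth $\Psi$ with $x=\Psi(\Phi_k(x,u),u)$ on the set. At a steady point, $\Phi_k=(y,0,\dots,0)$. Take $\pi(\sigma)=\Psi((y,0,\dots,0),\psi^*(\sigma))$.

For the second claim, let $\mathcal T$ be the set of times with $\sigma\in\mathcal Z$. Almost everywhere on $\mathcal T$ we have $\dot\sigma=0$, hence $\dot u=0$ and $L_uh(x)=0$. If $L_u^ih(x)$ vanishes a.e. on $\mathcal T$, so does its time derivative, which equals $L_u^{i+1}h(x)$ there. Thus $\frac{\partial\Phi_k}{\partial x}f=0$ a.e. on $\mathcal T$, and Assumption 1 gives $f=0$. ∎

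For a closed set $\mathcal O\subset\mathbb R^{q+p}$, *cutoffs for $\mathcal O$* are smooth functions $\chi_i(\sigma)\in[0,1]$ with compact support disjoint from $\mathcal O$, which equal $1$ on any given compact subset of the complement for large $i$. If $\sigma_i(t)\to\sigma(t)$ uniformly, every weak limit of $\chi_i(\sigma_i(t))$ equals $1$ a.e. where $\sigma(t)\notin\mathcal O$.

**Lemma 5.** There is a good controller with $\psi=\psi^*$.

*Proof.* Let $\chi_i$ be cutoffs for $\{0\}$, and set $V^{(i)}=F_0+\chi_i(V^*-F_0)$. These functions equal $V^*$ on a fixed neighborhood of $w=0$. A limit of solutions satisfies $\dot\eta=F_0+s(t)(V^*-F_0)$, with $s=1$ a.e. where $\sigma\ne0$.

Where $\sigma=0$, Lemma 4 gives $x=\pi(0)=0$ a.e., and then $V^*=F_0$. So the limit solves $\dot w=X^*(w)$, and Lemma 2 applies. ∎

Given a good controller $(V,\psi^*)$, extend $V-F_0$ from $\mathcal D$ to a smooth function $H$ on $\mathbb R^{n+q}$, and define
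$$\bar V(\sigma)=F_0(\sigma)+H(\pi(\sigma),\eta).$$
This function uses measured data only, and
$$V=\bar V\quad\text{at steady points.} \tag{7}$$
Since $\pi(0)=0$ and $H$ vanishes near the origin, there is a closed ball $N$ about $\sigma=0$ such that
$$V=\bar V=F_0\quad\text{whenever }\sigma\in N. \tag{8}$$
We also fix a smooth $\vartheta(\sigma)\in[0,1]$ that vanishes near zero and equals $1$ outside $N$. In each of the next two proofs, $\bar V$, $N$ and $\vartheta$ refer to the controller from which that proof starts. The number $\varepsilon$ is given by Lemma 2 for this controller and a small neighborhood of the origin on which $\vartheta=0$.

### C. Removing the state from all equations but one

Write $\eta=(\eta',\eta_q)$ and $V=(V',V_q)$.

**Lemma 6.** There is a good controller with $\psi=\psi^*$ in which $V'$ depends on $\sigma$ only.

*Proof.* Start from the controller of Lemma 5. Put $G=V'-\bar V'$ and
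$$R(w)=V_q(w)+\varepsilon\vartheta(\sigma)\gamma(x,\sigma),\qquad \bar R(\sigma)=\bar V_q(\sigma)+\varepsilon\vartheta(\sigma)\gamma(\pi(\sigma),\sigma).$$
By (7), $R=\bar R$ at steady points. By Lemma 3, the set $\{\bar R=0\}\setminus N$ is thin. Let $\chi_i$ be cutoffs for $\mathcal O=N\cup\{\bar R=0\}$, and consider the continuous controllers
$$\dot\eta'=\bar V'+\chi_iG,\qquad\dot\eta_q=R,\qquad u=\psi^*. \tag{9}$$

A limit of solutions satisfies $\dot\eta_q=R$ and $\dot\eta'=\bar V'+s(t)G$, with $s=1$ a.e. where $\sigma\notin\mathcal O$. At almost every time with $\sigma\in\mathcal O$ we have $G=0$, by (8) or by Lemma 4 and (7). So $\dot\eta'=V'$ a.e., and (6) holds. By Lemma 2, the closed loop with (9) is acceptable for some $i$. Write $\chi=\chi_i$.

We now produce $G$ as the mean of a fixed loop, traversed at a speed that depends on $w$. For a large constant $\Lambda$ define
$$\Gamma(\theta)=2\Lambda\big(\cos\theta,\dots,\cos(q-1)\theta\big),\qquad \mu(w,\theta)=1+\frac1\Lambda\sum_{l=1}^{q-1}G_l(w)\cos l\theta.$$
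Then $\mu\ge1/2$ on $\mathcal D$, and both $\mu-1$ and $(\Gamma-G)\mu$ have zero mean in $\theta$. Their primitives $P_1(w,\theta)$ and $P_2(w,\theta)$ in $\theta$, vanishing at $\theta=0$, are smooth and periodic.

Let $R_j$ be obtained from $R$ by replacing $\gamma$ with smooth functions converging uniformly to it. Consider the smooth controllers
$$\dot\eta'=\bar V'(\sigma)+\chi(\sigma)\Gamma(j\eta_q),\qquad\dot\eta_q=\frac{R_j(w)}{\mu(w,j\eta_q)},\qquad u=\psi^*. \tag{10}$$
They are uniformly bounded on $\mathcal D$, and they equal $(F_0,\psi^*)$ on a fixed ball about $\sigma=0$. Along their solutions,
$$\frac d{dt}\Big[\eta_q+\frac{P_1(w,j\eta_q)}j\Big]=R_j+O(1/j),$$
$$\frac d{dt}\,\frac{P_2(w,j\eta_q)}j=\big(\Gamma(j\eta_q)-G\big)R_j+O(1/j).$$
Take a limit of solutions, and let $v(t)$ be a weak limit of $\Gamma(j\eta_q)-G$. Then, a.e.,
$$\dot\eta_q=R,\qquad vR=0,\qquad\dot\eta'=\bar V'+\chi G+\chi v.$$

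Consider the times at which $R=0$ and $\chi\ne0$. There $\vartheta=1$, so Lemma 3 gives $\dot x=0$ at almost all of them. At such a time $w$ is steady, so $\bar R=R=0$, which forces $\chi=0$. These times thus form a null set, and $\chi v=0$ a.e.

The limit therefore solves (1), (9). By Lemma 2, the controller (10) is good for large $j$. ∎

### D. Using a controller state as a clock

Since $q\ge2$, the first equation now reads $\dot\eta_1=F_1(\sigma)$. We arrange that $x$ is used only while $\eta_1$ is moving.

**Lemma 7.** There is a good controller of the form
$$\dot\eta'=F'(\sigma),\qquad\dot\eta_q=F_q(\sigma)+\chi(\sigma)\Delta(w),\qquad u=\psi^*(\sigma), \tag{11}$$
where the support of $\chi$ is compact, does not contain the origin, and does not meet $\{F_1=0\}$.

*Proof.* Start from the controller of Lemma 6, written with $V'=F'(\sigma)$. Put $F_q=\bar V_q$ and $\Delta=V_q-\bar V_q$. Let $\chi_i$ be cutoffs for
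$$\mathcal O=N\cup\{\sigma:F_1(\sigma)+\varepsilon\vartheta(\sigma)\gamma(\sigma)=0\}.$$
The set $\mathcal O\setminus N$ is thin. Choose smooth $\gamma_i$ converging uniformly to $\gamma$ and such that $F_1+\varepsilon\vartheta\gamma_i$ has no zero on the support of $\chi_i$. Replace $F_1$ by this function, and $V_q$ by $F_q+\chi_i\Delta$.

Along a limit of solutions, $\Delta=0$ at almost every time with $\sigma\in\mathcal O$, by (8), Lemma 4 and (7). So $\dot\eta_q=V_q$ a.e. The only remaining error is in $\dot\eta_1$, and it is at most $\varepsilon$. Lemma 2 concludes. ∎

Next we make the input and the clock speed constant wherever $x$ is used.

**Lemma 8.** There is a good controller of the form
$$\dot\eta'=F'(\sigma),\qquad\dot\eta_q=F_q(\sigma)+\sum_{l=1}^J\varphi_l(\sigma)\Delta(w),\qquad u=\psi(\sigma), \tag{12}$$
where $\varphi_l\in C_c^\infty(\Omega_l)$. Each $\Omega_l$ is an open set, bounded away from the origin, on which $\psi$ is constant and $F_1$ is a nonzero constant.

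*Proof.* Start from (11). Cover the support of $\chi$ by finitely many open balls $O_1,\dots,O_J$ of small radius $\rho$, centered at points $\sigma_l$ of this support. Choose the following smooth functions:

- $b_l\in C_c^\infty(O_l)$, with $\sum_lb_l=1$ on the support of $\chi$;
- $\tilde b_l\in C_c^\infty(O_l)$, with values in $[0,1]$, equal to $1$ near the support of $b_l$;
- $2\pi$-periodic functions $\zeta_l$, of mean $1$;
- $2\pi$-periodic functions $\tilde\zeta_l$, with values in $[0,1]$ and pairwise disjoint supports, equal to $1$ near the support of $\zeta_l$.

Replace $(\psi^*,F_1)$ by
$$(\psi^j,F_1^j)=(\psi^*,F_1)+\sum_l\tilde\zeta_l(j\eta_1)\,\tilde b_l\,\big[(\psi^*,F_1)(\sigma_l)-(\psi^*,F_1)\big],$$
and replace $\chi$ by $\sum_l\varphi_l$, where
$$\varphi_l=\zeta_l(j\eta_1)\,F_1^j\,b_l\,\chi/F_1.$$
Let $\Omega_l$ be the interior of the set where $\tilde\zeta_l(j\eta_1)=\tilde b_l(\sigma)=1$. On $\Omega_l$ we have $(\psi^j,F_1^j)=(\psi^*,F_1)(\sigma_l)$, so the controller has the stated form.

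For fixed $\rho$ these controllers are bounded uniformly in $j$. The changes in $\psi^*$ and $F_1$ are $O(\rho)$. Along a solution, $(\zeta_l(j\eta_1)-1)F_1^j$ is the time derivative of a function that is $O(1/j)$, so it tends weakly to zero. A limit of solutions thus satisfies
$$\dot x=f(x,\psi^*)+O(\rho),\qquad\dot\eta'=F'+O(\rho),\qquad\dot\eta_q=F_q+\chi\Delta\,\dot\eta_1/F_1.$$
Since $|F_1|$ is bounded below on the support of $\chi$, the sequence follows the closed loop of (11) within $O(\rho)$. Take $\rho$ small, then $j$ large, and apply Lemma 2. ∎

### E. Removing the state from the last equation

**Lemma 9.** There is a good controller that depends on $\sigma$ only.

*Proof.* We remove the $J$ terms of (12) one at a time, changing only the equation for $\eta_q$. Fix $\Omega=\Omega_l$, on which $u=u_0$ and $\dot\eta_1=c\ne0$.

Consider finite sums $Z$ of terms $g(w)\varphi(\sigma)$, with $g$ smooth and $\varphi\in C_c^\infty(\Omega)$. Call $Z$ *removable* if, for each smooth $D(w)$ such that $\dot\eta_q=D+Z$ gives a good controller, there is $W\in C_c^\infty(\Omega)$ such that $\dot\eta_q=D+W(\sigma)$ gives a good controller. It suffices to show that every such sum is removable.

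Because $D$ is arbitrary, sums of removable functions are removable. By Lemma 2, $Z$ is removable if it is a uniform limit on $\mathcal D$ of removable functions.

Let $\mathcal D_1$ be the projection of $\mathcal D$ on the variables $(x,\eta_1)$. Let $\mathcal M$ be the set of functions $a(x,\eta_1)$, smooth near $\mathcal D_1$, such that $a\varphi$ is removable for all $\varphi\in C_c^\infty(\Omega)$. It is a vector space containing $1$. It is stable under multiplication by smooth functions of $(\eta_1,h(x))$, and it contains each smooth function that is a uniform limit on $\mathcal D_1$ of its elements.

*Step 1: an averaging rule.* Let $\theta(x,\eta_1)$ be smooth, and suppose that
$$\nu=c\,\frac{\partial\theta}{\partial\eta_1}+L_{u_0}\theta$$
has no zero on $\mathcal D_1$. Note that $\dot\theta=\nu$ whenever $\sigma\in\Omega$. We claim that, for smooth functions $a_1,a_2$ of $(x,\eta_1)$,
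$$a_1\cos j\theta,\ \ a_2\sin j\theta\in\mathcal M\ \text{ for all }j\quad\Longrightarrow\quad a_1a_2/\nu\in\mathcal M. \tag{13}$$

Take $\phi_1,\phi_2\in C_c^\infty(\Omega)$, put $Y_i=a_i\phi_i$, and write $\partial=\partial/\partial\eta_q$. The function
$$Z_j=\sqrt j\,(Y_1\cos j\theta+Y_2\sin j\theta)$$
is removable. Along solutions in $\mathcal D$ with $\dot\eta_q=D+Z_j$, all other coordinates have bounded velocity. The variable
$$\tilde\eta=\eta_q-\frac{Y_1\sin j\theta-Y_2\cos j\theta}{\nu\sqrt j}$$
satisfies
$$\dot{\tilde\eta}=D-\frac1\nu(\partial Y_1\sin j\theta-\partial Y_2\cos j\theta)(Y_1\cos j\theta+Y_2\sin j\theta)+O(j^{-1/2}).$$
So the solutions are within $O(j^{-1/2})$ of uniformly Lipschitz curves.

Up to $O(j^{-1/2})$, the right-hand side is $D+(Y_1\partial Y_2-Y_2\partial Y_1)/(2\nu)$ plus multiples of $\cos2j\theta$ and $\sin2j\theta$. Their coefficients are smooth and vanish unless $\sigma\in\Omega$. Since $\dot w=O(\sqrt j)$, integration by parts shows that these oscillating terms have integrals $O(j^{-1/2})$ on bounded intervals.

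The limits of solutions therefore satisfy the averaged equation. By Lemma 2, the function
$$\frac{a_1a_2}{2\nu}(\phi_1\partial\phi_2-\phi_2\partial\phi_1)$$
is removable. Given $\varphi\in C_c^\infty(\Omega)$, choose $\kappa\in C_c^\infty(\Omega)$ equal to $1$ near its support. For $(\phi_1,\phi_2)=(\kappa,\eta_q\varphi)$ the bracket equals $\varphi+\eta_q\partial\varphi$. For $(\phi_1,\phi_2)=(\varphi,\kappa\eta_q)$ it equals $\varphi-\eta_q\partial\varphi$. Adding the two proves (13).

*Step 2: products.* Take $\theta=\eta_1$, so that $\nu=c$. Then (13) shows that $\mathcal M$ is an algebra. By polynomial approximation, it is also stable under composition with smooth functions of one variable.

*Step 3: derivatives.* Let $b\in\mathcal M$ depend on $x$ only. Take $\theta=\eta_1+\tau b$, with $\tau>0$ so small that $\nu=c+\tau L_{u_0}b$ has no zero on $\mathcal D_1$. By Step 2, $\cos j\theta$ and $\sin j\theta$ belong to $\mathcal M$. So $1/\nu\in\mathcal M$ by (13), and $\nu\in\mathcal M$ by Step 2. Hence $L_{u_0}b\in\mathcal M$.

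*Step 4: conclusion.* The algebra $\mathcal M$ contains $\eta_1$ and the components of all the $L_{u_0}^ih$. By Assumption 1 these separate the points of $\mathcal D_1$. By the Stone–Weierstrass theorem, $\mathcal M$ contains every smooth function of $(x,\eta_1)$.

Finally, approximate $g(w)$ uniformly on $\mathcal D$ by polynomials, and absorb their factors in $\eta$ into $\varphi$. This shows that $g\varphi$ is removable. ∎

## V. Proofs of Propositions

### A. Proofs of Propositions 1 and 2

The controller of Lemma 9 has the form (2). Being good, it has both properties stated in Proposition 1. Proposition 2 follows by applying Proposition 1 to the controller of Lemma 1. ∎

### B. Proof of Proposition 3

*Linear regulators.* Let (3) be a linear regulator. Since $A_c\eta+B_cy=0$ implies $y_r=0$, there is a matrix $M$ such that
$$MA_c=0,\qquad MB_c=(I_r\ \ 0).$$
So $M$ has rank $r$, and $\dim\ker A_c\ge r$. If $\eta\in\ker A_c\cap\ker C_c$, then $(0,\eta)\in\ker\mathcal A$, so $\eta=0$. Therefore
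$$q\ge\operatorname{rank}C_c\ge r. \tag{14}$$
Also,
$$\begin{pmatrix}I&0\\0&M\end{pmatrix}\mathcal A=\begin{pmatrix}A&B\\ C_r&0\end{pmatrix}\begin{pmatrix}I&0\\ D_cC&C_c\end{pmatrix}.$$
The left side has rank $n+r$, so Assumption 3 is necessary for a linear regulator to exist.

Conversely, Assumptions 2 and 3 make the linearization, extended with $\dot z=y_r$, stabilizable. Assumption 1 at the origin makes $(A,C)$ observable. A reduced-order observer [22] then gives a linear regulator of order $r+n-\operatorname{rank}C$.

If $A+BDC$ is Hurwitz, Assumption 3 implies that $G_0=-C_r(A+BDC)^{-1}B$ has a right inverse $G_0^+$. For small $\epsilon>0$,
$$\dot z=y_r,\qquad u=Dy-\epsilon G_0^+z \tag{15}$$
is a linear regulator [3]. Thus $q_{\rm lin}=r$ in this case.

*Lower bound.* Let (2) be a robust regulator on a compact neighborhood $\mathcal C$ of the origin, and let (3) be its linearization. The matrix (4) is Hurwitz, so $(A_c\ \ B_c)$ has full row rank. Near the origin, $\{F=0\}$ is therefore a manifold with tangent space $\ker(A_c\ \ B_c)$ at the origin.

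Take $(\bar\eta,\bar y)$ on this manifold, close to the origin, and put $\bar u=\psi(\bar\eta,\bar y)$. The process
$$\dot x=f(x,u)-f(0,\bar u),\qquad y=h(x)+\bar y$$
is $C^1$-close to the model. Its closed loop has the equilibrium $(0,\bar\eta)\in\mathcal C$, with output $\bar y$. This must be the equilibrium that attracts $\mathcal C$, so $\bar y_r=0$.

Hence $y_r$ vanishes on the manifold, and on its tangent space. So (3) is a linear regulator, and $q_{\rm lin}\le q_*$.

*Upper bound.* Take a linear regulator of order $q_{\rm lin}$. Add decoupled stable states until its order is $\max\{q_{\rm lin},m,2\}$, and perturb $C_c$ slightly so that it has rank $m$. The result is still a linear regulator. When $r=m\ge2$, inequality (14) shows that no linear regulator needs either modification.

Enlarge $\mathcal C$ to a compact neighborhood of the origin and apply Proposition 2. This gives an output feedback of the same order that equals the linear regulator near the origin and attracts $\mathcal C$.

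We use the following total stability result [1, Lemma 4]. If the origin is exponentially stable for a $C^1$ vector field and attracts a compact set, then every vector field that is sufficiently $C^1$-close to it on a suitable compact set has an exponentially stable equilibrium attracting that set. It applies to the closed loop with any process close enough to the model.

The implicit function theorem also gives an equilibrium of that closed loop, which tends to the origin as the model error tends to zero. It lies in $\mathcal C$, so it is the attracting one. For small model errors its data $\sigma$ lie in the region where $F$ is linear. There $A_c\eta+B_cy=0$, hence $y_r=0$.

So the output feedback is a robust regulator on $\mathcal C$. All the claims follow. ∎

## VI. Illustration: Two Coupled Chains of Integrators

Consider
$$y_i^{(\ell)}=\phi_i(x)+u_i,\qquad i=1,2,$$
where $x\in\mathbb R^{2\ell}$ collects $y_1,y_2$ and their first $\ell-1$ derivatives. Both outputs are measured and regulated. The function $\phi$ is smooth and vanishes at the origin, and we suppose that $A$ is Hurwitz. Nothing is assumed about $\phi$ away from the origin.

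Assumption 1 holds with $k=\ell-1$. Assumption 2 holds on $\mathbb R^{2\ell}$ by feedback linearization. Assumption 3 holds because the linearization has no finite zeros. Proposition 3 gives $q_*=2$ for every $\ell$, whereas the design of [1] has order $2\ell+2$. Near the origin the regulator can be taken to be (15) with $D=0$.

Suppose in addition that $\phi$ vanishes outside the unit ball. Away from the origin the system is then a pair of pure integrator chains. A linear controller of order $q$ for these chains gives a characteristic polynomial
$$d_0(s)s^{2\ell}+d_1(s)s^\ell+d_2(s),\qquad\deg d_i\le q.$$
If $q<\ell-1$, the coefficient of $s^{\ell-1}$ is zero, so the polynomial is not Hurwitz. Thus linear stabilization of the dynamics that govern large transients needs at least $\ell-1$ states. A smooth nonlinear regulator handles any given compact set of initial conditions with two.

## VII. Conclusions

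Under state feedback stabilizability, strong differential observability for constant inputs and non-resonance, semi-global robust regulation of a system with $m\ge2$ inputs and $m$ regulated outputs needs exactly as many controller states as regulation of its linearization. The underlying result, Proposition 1, removes the unmeasured state from a dynamic controller without raising its order, and nearly preserves its trajectories.

The construction gives no useful bound on the oscillation frequencies, the robustness margin or the sensitivity to noise during transients. The integrator structure is kept only near the set point, so the $C^0$ persistence of regulated equilibria in [1, Proposition 2] is not claimed here. The exact order also remains open when $q_{\rm lin}<\max\{m,2\}$. In particular, we do not know whether one state suffices for a single-input system whose linearization admits a proportional-integral regulator.
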